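# The scenario approach to variational inequalities with multiple solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paccagnan and Campi bounded the probability that the solution of a sampled variational inequality violates an unseen constraint. Their theorem requires non-degeneracy and a unique solution for every possible sample. We remove both requirements. Consider convex constraints in $\mathbb R^n$ and any operator for which solutions exist. With confidence $1-\beta$, the probability that a new constraint excludes all the solutions obtained from $N$ samples is at most $(1+o(1))\,n\ln(1/\beta)/N$, where $o(1)$ vanishes as $\beta\to0$. If the observed problem has a unique solution, this bounds its usual risk, however many solutions other samples would have produced. The factor $n$ cannot be lowered below $n-3$, even for continuous operators. For samples with a unique solution, the bound is optimal up to a factor of order $\ln n$. The result extends to quasi variational inequalities, where its leading constant is exact, and to non-monotone games with uncertain constraints or costs.

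## I. Introduction

Variational inequalities give a common description of optimality conditions, saddle points, and Nash and Wardrop equilibria [2]. When the constraints are uncertain and only past observations are available, one may impose all the observed constraints at once. Let $F:\mathbb R^n\to\mathbb R^n$, let $\{\mathcal X_\delta\}_{\delta\in\Delta}$ be subsets of $\mathbb R^n$, and let $\delta_1,\dots,\delta_N$ be independent samples from an unknown law $\mathbb P$. Paccagnan and Campi [1] studied the problem

$$
\text{find } x^\star\in\mathcal X=\bigcap_{i=1}^N\mathcal X_{\delta_i}\quad\text{s.t.}\quad F(x^\star)^\top(x-x^\star)\ge0\quad\forall x\in\mathcal X. \tag{1}
$$

Their main theorem bounds, with confidence $1-\beta$, the probability that $x^\star$ violates a new constraint. For convex constraints the bound has order $(n+L)/N$, where throughout

$$L=\ln(1/\beta).$$

Besides non-degeneracy, that theorem assumes that (1) has exactly one solution *for every sample size and every sample*. This hypothesis concerns problems that were never observed, and it is usually secured by global strong monotonicity. It can fail even when the observed problem is well posed, for instance when $F$ is strictly monotone only on the region left by the observed constraints. We therefore ask: *what can be certified if solutions are only known to exist?*

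**Related works.** The scenario approach was developed for convex optimization in [3], [4], and the certificate used in [1] comes from [5]. Garatti and Campi [6] removed non-degeneracy for consistent decision maps, whose output is unchanged when a constraint that it satisfies is added. Calafiore [7] recently found the exact worst-case bounds for the class of ordered rules. For (1), consistency follows from global uniqueness. It does not follow from breaking ties in a fixed order, because a new constraint can create a preferred solution while leaving the old one feasible.

Several results allow multiple solutions. The a-posteriori bound of [8] applies to any solver, in terms of the size of a subsample that reproduces its output. This size need not be bounded by $n$. Fele and Margellos [9] select an equilibrium of a monotone game by regularization. The work closest in aim to ours is that of Fabiani, Margellos and Goulart [10]. They certify a posteriori that the entire solution set remains feasible, in terms of the number of constraints that shape it, which again is not controlled by $n$. Finally, uniform convergence bounds cover all feasible points when the constraint family has finite VC dimension [11]. General convex constraints do not have this property.

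We know of no earlier a-priori bound for (1) with general convex constraints that assumes only existence of solutions, even when the observed solution is unique.

**Contributions.**

i) We prove that, with confidence $1-\beta$, a new convex constraint excludes the whole solution set with probability at most $n\,(L+\ln(1+L)+3)/N$. No uniqueness, non-degeneracy or monotonicity is assumed. An a-posteriori companion bound recovers the main theorem of [1] under its hypotheses.

ii) We extend the result to quasi variational inequalities and to two classes of uncertain games.

iii) We show that the product $nL$ is necessary. The leading term is at least $(n-3)L/N$ for continuous operators, and at least $nL/N$ for quasi variational inequalities.

iv) We show that the product form persists, up to a factor of order $\ln n$, if a certificate is issued only when the observed solution is unique.

**Organization.** Section II introduces the risk of a solution set. Section III states the main result and its extension to quasi variational inequalities. Section IV treats games, and Section V tests the bounds on worst-case instances. The longer proofs are in the Appendix.

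## II. The scenario approach without uniqueness

Write $[N]=\{1,\dots,N\}$. For a finite set $I$ of sample indices, let $\mathcal S_I$ be the solution set of the variational inequality (VI) with operator $F$ on $\bigcap_{i\in I}\mathcal X_{\delta_i}$. The empty intersection is $\mathbb R^n$. Thus $\mathcal S=\mathcal S_{[N]}$ is the solution set of (1). As in [1], all quantities are assumed measurable.

**Definition 1 (Risk).** The risk of a set $A\subseteq\mathbb R^n$ is

$$V(A)=\mathbb P\{\delta:\ A\cap\mathcal X_\delta=\emptyset\}.$$

For a point we write $V(x)=V(\{x\})$, which is the risk used in [1].

A solution that satisfies an additional constraint also solves the enlarged problem. Hence $1-V(\mathcal S)$ is the probability that at least one current solution is still a solution after a new scenario arrives. The best individual solution can have a much larger risk, and Theorem 3(iii) shows that its risk admits no a-priori bound in this generality.

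**Assumption 1 (Existence).** For every $N'\ge N$, the problem with $N'$ samples almost surely has a solution.

**Definition 2 (Support set).** Let $x\in\mathcal S_H$. A set $B\subseteq H$ is a support set for $x$ if $x\in\mathcal S_B$.

In that case $x\in\mathcal S_I$ whenever $B\subseteq I\subseteq H$. A support set need not determine $x$, since $\mathcal S_B$ can contain arbitrarily many other points. This is why compression arguments do not apply directly.

**Proposition 1 (Existence and small support sets).**

- If $F$ is continuous and $\mathcal X$ is nonempty, compact and convex, then (1) has a solution [2, Cor. 2.2.5].
- If the sets $\mathcal X_\delta$ are convex, every $x\in\mathcal S_H$ has a support set with at most $n$ elements.

*Proof of the second claim.* This is the standard argument of [3]. The convex set $\{y:F(x)^\top(y-x)<0\}$ and the sets $\mathcal X_{\delta_i}$, $i\in H$, have no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has no common point. It includes the first set, because all the others contain $x$. Its remaining members form a support set. ∎

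## III. Main result: probabilistic feasibility from existence alone

We use one a-priori and one a-posteriori risk level.

**Definition 3.** For $\beta\in(0,1)$ and an integer $d\ge1$, let

$$
\bar\varepsilon(d)=d\,\inf_{r=1,2,\dots}\left[\beta\binom{N+r}{r}\right]^{-1/r}.
$$

For $x\in\mathcal S$ and $0\le l\le N$, let

$$
w_l(x)=\binom Nl^{-1}\sum_{I\subseteq[N]:\ |I|=l,\ x\in\mathcal S_I}\frac1{|\mathcal S_I|},
$$

with $1/\infty=0$. Let $t(x)$ be the infimum of the $t\in(0,1]$ that satisfy

$$
\frac{\beta}{N+1}\sum_{l=0}^N w_l(x)\,t^{\,l-N}\le1. \tag{2}
$$

We show in the Appendix that

$$
\bar\varepsilon(d)\le\frac dN\big(L+\ln(1+L)+3\big). \tag{3}
$$

**Theorem 1 (Probabilistic feasibility for VI).** Let $N\ge1$ and $\beta\in(0,1)$, and let $\Delta$ and $\mathbb P$ be arbitrary.

(i) For any operator and any constraint sets,

$$\mathbb P^N\big[\,V(x)\le1-t(x)\ \text{ for all }x\in\mathcal S\,\big]\ge1-\beta .$$

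(ii) If the sets $\mathcal X_\delta$ are convex and Assumption 1 holds, then $\mathbb E[V(\mathcal S)^r]\le n^r/\binom{N+r}{r}$ for every integer $r\ge1$, and

$$\mathbb P^N\big[\,V(\mathcal S)\le\bar\varepsilon(n)\,\big]\ge1-\beta. \tag{4}$$

In particular,

$$\mathbb P^N\big[\,\text{(1) has a unique solution }x^\star\text{ and }V(x^\star)>\bar\varepsilon(n)\,\big]\le\beta. \tag{5}$$

(iii) If $F$ is continuous and the sets $\mathcal X_\delta$ are compact and convex, possibly with empty intersections, then

$$\mathbb P^N\big[\,\mathcal S\ne\emptyset\ \text{ and }\ V(\mathcal S)>\bar\varepsilon(n+1)\,\big]\le\beta.$$

*Proof.* See the Appendix. ∎

Part (i) is a modest extension of the certificates in [5], [6], and it contains the main theorem of [1]. Under the hypotheses of [1], a subsample has solution $x^\star$ exactly when it includes the $s^\star$ constraints whose individual removal changes $x^\star$. Then $w_l(x^\star)=\binom{l}{s^\star}/\binom N{s^\star}$, and equality in (2) is the polynomial equation of [1].

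The main new statements are (ii) and (iii). They impose no limit on the number of solutions of any subproblem. Their proof uses the existence of solutions for *larger* samples, whereas compression proofs use uniqueness for smaller ones.

Besides (5), the bound (4) has three immediate consequences.

- If each $\mathcal X_\delta$ contains either all or none of the observed solutions, then every solution has risk $V(\mathcal S)$. An example is a traffic model with constraints on link flows, in which the observed equilibria differ only in their path flows.
- For every $x\in\mathcal S$, the probability that $\operatorname{dist}(x,\mathcal X_\delta)>\operatorname{diam}\mathcal S$ is at most $V(\mathcal S)$. Approximate uniqueness thus gives approximate feasibility.
- If $g$ divides $N$, we may treat each group of $g$ scenarios as one scenario. With confidence $1-\beta$, the probability that no solution satisfies $g$ new constraints simultaneously is then at most $gn(L+\ln(1+L)+3)/N$.

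**Computational aspects.** The level $\bar\varepsilon(n)$ is available before sampling. For $\beta=10^{-6}$, the choice $r=16$ gives $\bar\varepsilon(n)\le16.2\,n/N$. To use (5), one checks uniqueness for a single problem, for example by verifying that $F$ is strictly monotone on the observed set $\mathcal X$. Part (i) needs information on subproblems, and it remains valid if the $w_l(x)$ are replaced by lower bounds. We make no claim about the cost of solving a general non-monotone VI.

### A. Extension to quasi variational inequalities

Let the sets $\mathcal X_\delta(x)$ now depend on $x$, and put $\mathcal X(x)=\bigcap_{i=1}^N\mathcal X_{\delta_i}(x)$. The quasi variational inequality (QVI) asks for

$$
x^\star\in\mathcal X(x^\star)\quad\text{s.t.}\quad F(x^\star)^\top(x-x^\star)\ge0\quad\forall x\in\mathcal X(x^\star). \tag{6}
$$

**Definition 4 (Risk for QVI).** The risk of $A\subseteq\mathbb R^n$ is

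$$V(A)=\mathbb P\{\delta:\ x\notin\mathcal X_\delta(x)\text{ for every }x\in A\}.$$

**Theorem 2 (Probabilistic feasibility for QVI).** Part (i) of Theorem 1 holds for (6). Part (ii) holds for (6) if all the sets $\mathcal X_\delta(x)$ are convex and Assumption 1 is satisfied.

*Proof.* See the Appendix. ∎

Theorem 2 also covers smooth non-convex programs, in which $f(x)$ is minimized subject to $g(x,\delta_i)\le0$. Take $F=\nabla f$ and

$$\mathcal X_\delta(x)=\{y:\ g(x,\delta)+\nabla_x g(x,\delta)^\top(y-x)\le0\}.$$

By linear programming duality, the solutions of (6) are the KKT points. Hence (4) and (5) hold for KKT points, provided they exist in the sense of Assumption 1.

## IV. Application to robust game theory

Consider $M$ agents, where agent $j$ chooses $x^j\in\mathbb R^m$, and let $n=Mm$. The probabilistic statements on games in [1] assume strong monotonicity and non-degeneracy. Here we need only conditions for existence. By the Debreu–Glicksberg–Fan theorem [15, Thm. 1.2], a Nash equilibrium exists if the strategy sets are nonempty, compact and convex, and each cost is continuous in $x$ and quasiconvex in the agent's own strategy.

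### A. Uncertain constraint sets

Agent $j$ minimizes $J^j(x^j,x^{-j})$ over $\bigcap_i\mathcal X^j_{\delta_i}$. Let $\mathcal S_{\rm NE}$ be the set of Nash equilibria. Its risk is defined using $\mathcal X_\delta=\prod_j\mathcal X^j_\delta$, and its risk for agent $j$ is

$$V^j(\mathcal S_{\rm NE})=\mathbb P\{\delta:\ x^j\notin\mathcal X^j_\delta\text{ for every }x\in\mathcal S_{\rm NE}\}.$$

**Corollary 1 (Nash equilibria).** Let each $J^j:\mathbb R^n\to\mathbb R$ be continuous, and quasiconvex in $x^j$. For each $j$, let the sets $\mathcal X^j_\delta$ be compact and convex, with nonempty finite intersections.

- If the agents share the $N$ samples, then $V(\mathcal S_{\rm NE})\le\bar\varepsilon(n)$ with probability at least $1-\beta$.
- If agent $j$ uses $N$ samples independent of those of the other agents, then $V^j(\mathcal S_{\rm NE})\le\bar\varepsilon(m)$ with probability at least $1-\beta$.

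*Proof.* See the Appendix. ∎

The second bound does not depend on the number of agents. If agent $j$ plays the same strategy in all the observed equilibria, it bounds the risk of that strategy.

### B. Uncertain cost functions

Now the strategy sets $\mathcal X^j$ are fixed and the costs $J^j(x;\delta)$ are uncertain. Following [1], a sampled robust equilibrium is a Nash equilibrium for the costs $J^j_{\max}(x)=\max_{i\in[N]}J^j(x;\delta_i)$. Let $\mathcal S_{\rm SR}$ be the set of these equilibria.

**Corollary 2 (Sampled robust equilibria).** Let the sets $\mathcal X^j$ be nonempty, compact and convex. Let each $J^j(\cdot\,;\delta)$ be continuous, and quasiconvex in $x^j$. With probability at least $1-\beta$,

$$
\mathbb P\big\{\delta:\ \exists\,x\in\mathcal S_{\rm SR}\text{ with }J^j(x;\delta)\le J^j_{\max}(x)\text{ for all }j\big\}\ \ge\ 1-\bar\varepsilon(n+M).
$$

*Proof.* See the Appendix. ∎

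This covers every finite game with uncertain payoffs, played in mixed strategies.

## V. A family of worst-case instances

Under global uniqueness, dimension and confidence enter the bound through $n+L$. In (3) they enter through $nL$. We now show that this change is unavoidable.

Let $\mathcal C_n$ be the class of instances of (1) in $\mathbb R^n$ with continuous $F$, finite $\Delta$, and compact convex constraint sets that share an interior point. All of them satisfy Assumption 1.

**Theorem 3 (Lower bounds).** Let $n\ge5$ and $\beta\in(0,1)$.

(i) If levels $\varepsilon_N$ satisfy $\mathbb P^N[V(\mathcal S)>\varepsilon_N]\le\beta$ throughout $\mathcal C_n$, then

$$\liminf_{N\to\infty}N\varepsilon_N\ge(n-3)L.$$

For the class of QVIs with convex values that satisfy Assumption 1, the lower bound is $nL$.

(ii) If levels $\varepsilon_N\ge0$ satisfy $\mathbb P^N[\,|\mathcal S|=1,\ V(\mathcal S)>\varepsilon_N]\le\beta$ throughout $\mathcal C_n$, then

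$$\liminf_{N\to\infty}N\varepsilon_N\ge\frac{n-3}{3}\Big(\frac{L}{\ln n}-1\Big).$$

(iii) For every $N$ and $\eta>0$, there is an instance in $\mathcal C_n$ for which, with probability at least $1-\eta$, every $x\in\mathcal S$ has $V(x)\ge1/2$.

*Proof.* See the Appendix. ∎

For example, at $\beta=10^{-6}$ the best level in (4) lies asymptotically between $13.8(n-3)/N$ and $16.2\,n/N$. Taking $L=n$ large in part (ii) shows that no level of order $(n+L)/N$ is valid in (5). Checking uniqueness on the observed sample therefore does not justify the a-priori level of [1].

The three parts rest on one construction. Fix integers $1\le h\le k$ and $T\ge1$. Let $\Delta$ consist of a neutral scenario $0$ and the pairs $(b,j)\in[T]\times[k]$, viewed as $T$ blocks of $k$ scenarios. For a set $C$ of observed pairs, let

$$Z_b=\{j\in[k]:\ (b,j)\notin C\}$$

be the unobserved part of block $b$. Call $C$ *admissible* if $|Z_b|\ge h$ for all $b$. A *label* is a sequence $(J_1,\dots,J_T)$ of subsets of $[k]$, each of size at least $h$.

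**Proposition 2.** On this $\Delta$ there are an operator and constraint sets of class $\mathcal C_{k+3}$, and a set of labelled points, with the following properties.

(a) Every label is carried by at least one point, and by exactly one if $|J_b|=h$ for all $b$.

(b) A point with label $(J_1,\dots,J_T)$ violates exactly the scenarios $(b,j)$ with $j\in J_b$.

(c) If the observed set $C$ is admissible, then $\mathcal S$ consists of the points whose labels satisfy $J_b\subseteq Z_b$ for all $b$.

*Proof.* See the Appendix. ∎

For $h=1$, the block pattern is the tribes function of Ben-Or and Linial [13]. The work lies in realizing it with a continuous operator, in a dimension that does not depend on $T$.

## VI. Conclusion

With convex constraints, existence of solutions is enough for an a-priori scenario guarantee. Uniqueness is needed only to read that guarantee as the risk of a single point, and then only for the observed problem. The cost of dropping global uniqueness is that $n+\ln(1/\beta)$ becomes $n\ln(1/\beta)$.

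Two gaps remain. For continuous operators, the leading constant in (4) is located only between $n-3$ and $n$. For (5), the upper and lower bounds differ by a factor of order $\ln n$.

## Appendix

### A counting lemma

Suppose that a set of solutions is assigned to every finite list of scenarios, regardless of their order, and that each scenario accepts or rejects each potential solution. We keep the notation $\mathcal S_I$ and $\mathcal S$. Let $V(A)$ be the probability that a new scenario rejects every element of $A$.

**Lemma 1.** Assume that, almost surely, every finite index set $H$ with $|H|>N$ has a subset $B$ with $|B|\le d$ such that:

> (H) If $B\subseteq I\subseteq H$ and $|I|=N$, then $\mathcal S_I$ is empty or contains an element accepted by all $\delta_i$, $i\in H$.

Then, for every integer $r\ge1$,

$$\mathbb E\big[V(\mathcal S)^r\,\mathbb 1\{\mathcal S\ne\emptyset\}\big]\le d^{\,r}\Big/\binom{N+r}{r}.$$

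Consequently, $\mathbb P^N[\mathcal S\neq\emptyset,\ V(\mathcal S)>\bar\varepsilon(d)]\le\beta$.

The case $r=1$ is the leave-one-out argument of [3]. Branching on the elements of a basis is familiar from optimization with few violated constraints [12]. A related exponential bound for bounded-width Boolean formulas is the satisfiability coding lemma [14]. The point here is that the sets $B$ chosen for different $H$ need not be compatible with one another.

*Proof.* Draw $N+r$ scenarios. Call an $r$-element set $R\subseteq[N+r]$ *fatal* if $\mathcal S_{[N+r]\setminus R}$ is nonempty and each $\delta_i$, $i\in R$, rejects all its elements. By conditioning on the scenarios outside $R$,

$$\mathbb P^{N+r}[R\text{ is fatal}]=\mathbb E\big[V(\mathcal S)^r\,\mathbb 1\{\mathcal S\ne\emptyset\}\big].$$

It thus suffices to show that almost surely there are at most $d^r$ fatal sets.

For $Q\subseteq[N+r]$, let $\nu(Q)$ be the number of fatal sets containing $Q$. If $|Q|=r$, then $\nu(Q)\le1$. If $|Q|<r$, let $B_Q$ be the set provided by the hypothesis for $H=[N+r]\setminus Q$.

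Every fatal $R\supseteq Q$ meets $B_Q$. Otherwise (H) applies to $I=[N+r]\setminus R$. It yields an element of $\mathcal S_I$ accepted by the scenarios indexed by the nonempty set $R\setminus Q$, so that $R$ is not fatal. Hence

$$\nu(Q)\le\sum_{i\in B_Q}\nu(Q\cup\{i\}).$$

Since $B_Q\cap Q=\emptyset$, downward induction gives $\nu(Q)\le d^{\,r-|Q|}$. In particular $\nu(\emptyset)\le d^r$.

By Markov's inequality, the event that $\mathcal S\ne\emptyset$ and $V(\mathcal S)>d\,[\beta\binom{N+r}{r}]^{-1/r}$ has probability at most $\beta$ for each $r$. These events are nested, so the bound also holds at the infimum of the levels. ∎

### Proof of Theorems 1 and 2

Say that $\delta$ accepts $x$ if $x\in\mathcal X_\delta$, or if $x\in\mathcal X_\delta(x)$ in the case of a QVI.

*Part (i).* If $I\subseteq[N]$ and $\mathcal S_I$ is finite and nonempty, put

$$
E_I=\frac1{|\mathcal S_I|}\sum_{x\in\mathcal S_I:\ V(x)<1}\frac{\mathbb 1\{\delta_i\text{ accepts }x\text{ for all }i\in[N]\setminus I\}}{(1-V(x))^{N-|I|}}.
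$$

Otherwise put $E_I=0$. Conditioning on the scenarios in $I$ gives $\mathbb E[E_I]\le1$. By Markov's inequality, with probability at least $1-\beta$,

$$\frac\beta{N+1}\sum_{I\subseteq[N]}\binom N{|I|}^{-1}E_I\le1.$$

On this event, let $x\in\mathcal S$ with $V(x)<1$. Keeping only the terms that involve $x$ shows that $t=1-V(x)$ satisfies (2). Thus $V(x)\le1-t(x)$.

It remains to consider $V(x)=1$. Almost surely, no point of risk one in a finite set $\mathcal S_I$ with $|I|<N$ is accepted by the remaining scenarios. Any $x\in\mathcal S$ of risk one therefore has $w_l(x)=0$ for all $l<N$, and so $t(x)=0$.

*Part (ii).* Given $H$ with $|H|>N$, choose $x\in\mathcal S_H$. By Proposition 1, it has a support set $B$ with $|B|\le n$. For a QVI, apply the same argument to the fixed convex sets $\mathcal X_{\delta_i}(x)$. Then $x\in\mathcal S_I$ whenever $B\subseteq I\subseteq H$, and all the scenarios in $H$ accept $x$. Lemma 1 applies with $d=n$, and $\mathcal S\ne\emptyset$ almost surely.

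*Part (iii).* If the sets indexed by $H$ intersect, Proposition 1 provides a solution and we argue as in (ii). Otherwise Helly's theorem gives at most $n+1$ of them with empty intersection. Let $B$ be their index set. Then $\mathcal S_I=\emptyset$ for all $I\supseteq B$. Lemma 1 applies with $d=n+1$.

*Inequality (3).* Take $r=\lceil L\rceil$. From $\binom{N+r}{r}\ge N^r/r!$ and $r!\le e\sqrt r\,(r/e)^r$ we obtain

$$
\frac{N\bar\varepsilon(d)}{d}\le e\,(r!)^{1/r}\le r\exp\Big(\frac{1+\frac12\ln r}{r}\Big)\le r+2+\ln r.
$$

The last step uses $e^u\le1+2u$ on $[0,1]$. Since $r\le L+1$, (3) follows. ∎

### Proof of Corollary 1

Every nonempty sample $H$ has an equilibrium $x$. The convex set $\{y:J^j(y,x^{-j})<J^j(x)\}$ does not meet $\bigcap_{i\in H}\mathcal X^j_{\delta_i}$. As in Proposition 1, there is $B^j\subseteq H$ with $|B^j|\le m$ such that $x^j$ is a best response under the constraints in $B^j$ alone.

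With shared samples, $x$ remains an equilibrium for every $I$ with $\bigcup_jB^j\subseteq I\subseteq H$. Lemma 1 applies with $d=Mm$.

With independent samples, condition on the data of the other agents, whose strategy sets are then fixed. Let $H$ index the samples of agent $j$, and let $\delta$ accept $x$ if $x^j\in\mathcal X^j_\delta$. The set $B^j$ alone satisfies (H), so Lemma 1 applies with $d=m$. ∎

### Proof of Corollary 2

Take as solutions the pairs $(x,v)$, where $x$ is a sampled robust equilibrium and $v^j$ is the worst sampled cost of agent $j$ at $x$. Let $\delta$ accept $(x,v)$ if $J^j(x;\delta)\le v^j$ for all $j$. Finite maxima preserve continuity and quasiconvexity, so every nonempty $H$ has a solution $(x,v)$.

For each $j$, the convex sets

$$\{y\in\mathcal X^j:\ J^j(y,x^{-j};\delta_i)<v^j\},\qquad i\in H,$$

have empty intersection. By Helly's theorem, so do those indexed by some nonempty $B^j\subseteq H$ with $|B^j|\le m+1$.

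Let $\bigcup_jB^j\subseteq I\subseteq H$. Every response of agent $j$ to $x^{-j}$ has worst cost at least $v^j$ on $I$, while $x^j$ has worst cost at most $v^j$. Hence $(x,v)$ is a solution for $I$, and all the scenarios in $H$ accept it. Lemma 1 applies with $d=M(m+1)=n+M$. ∎

### Proof of Proposition 2

For each admissible $C$ we build a planar vector field with the required zeros. We then show that, at each point of the plane, its value can be recovered from $k+1$ numbers. Convex constraints will supply these numbers to a single operator.

*Step 1: one block.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbb D$ be the closed unit disc and $\mathbb A=\{\theta:1/2\le|\theta|\le1\}$. Below, $J$ and $Z$ range over subsets of $[k]$ of size at least $h$.Choose open discs $U_J$, with centres $z_J$ and common radius $\rho$, whose closures are disjoint and lie in $\{|\theta|<1/2\}$. Put

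$$c_J=(-1)^{|J|-h}\binom{|J|-1}{h-1}.$$

The inclusion–exclusion formula for the occurrence of at least $h$ events gives

$$\sum_{J\subseteq Z}c_J=1\qquad\text{for every }Z. \tag{7}$$

Define $\psi_J(\theta)=((\theta-z_J)/\rho)^{|c_J|}$ if $c_J>0$, and take the complex conjugate of this expression if $c_J<0$. The map $\psi_J$ vanishes only at $z_J$, where it has winding number $c_J$. It sends $U_J$ onto the open unit disc, bijectively if $|J|=h$. It sends $\partial U_J$ onto the unit circle.

We claim that for each $Z$ there is a continuous $f_Z:\mathbb D\to\mathbb C$ such that:

- $f_Z(\theta)=\theta$ on $\mathbb A$;
- on $\overline{U_J}$, $f_Z=\psi_J$ if $J\subseteq Z$, and $f_Z=1$ otherwise;
- the zeros of $f_Z$ are the points $z_J$ with $J\subseteq Z$.

Let $\phi_Z=\prod_{J\subseteq Z}\psi_J$. On $\mathbb A$ and on each $\overline{U_J}$, the prescribed function equals $\phi_Z$ times a continuous nonvanishing factor. This factor has a continuous logarithm on each disc. It also has one on $\mathbb A$, because its winding number there is zero by (7). These closed sets are disjoint, so Tietze's theorem extends the logarithms to a continuous function $\ell$ on $\mathbb D$. Then $f_Z=\phi_Ze^{\ell}$ proves the claim.

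*Step 2: nesting the blocks.* For admissible $C$, let $G^{T+1}(\theta)=\theta$. For $b=T,\dots,1$, define

$$
G^b(\theta)=\begin{cases}G^{b+1}(\psi_J(\theta))&\text{if }\theta\in U_J\text{ for some }J\subseteq Z_b,\\ f_{Z_b}(\theta)&\text{otherwise.}\end{cases}
$$

Each $G^b$ is the identity on $\mathbb A$. The two formulas therefore agree on $\partial U_J$, and $G^b$ is continuous. Put $G_C=G^1$.

Each $\theta\in\mathbb D$ has an itinerary that does not depend on $C$. Start from $\theta_1=\theta$. As long as $b\le T$ and $\theta_b$ lies in some $U_J$, set $J_b=J$ and $\theta_{b+1}=\psi_J(\theta_b)$. Let $\tau\le T+1$ be the last index for which $\theta_\tau$ is defined. Unwinding the recursion gives

$$
G_C(\theta)=\begin{cases}1&\text{if }J_b\not\subseteq Z_b\text{ for some }b<\tau,\\ \theta_\tau&\text{otherwise, if }\tau=T+1\text{ or }|\theta_\tau|\ge1/2,\\ f_{Z_\tau}(\theta_\tau)&\text{in the remaining case.}\end{cases} \tag{8}
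$$

Let $\Theta=\{\theta:\tau=T+1,\ \theta_{T+1}=0\}$, and label its points by $(J_1,\dots,J_T)$. The mapping properties of the $\psi_J$ give (a). In the third case of (8), $\theta_\tau$ lies in no $U_J$, so the value is nonzero. Hence the zeros of $G_C$ are the points of $\Theta$ with $J_b\subseteq Z_b$ for all $b$.

*Step 3: reading $G_C$ from $k+1$ numbers.* For $b\in[T]$ and $j\in[k]$, define the following sets of points $\theta$:

$$
O_{b,j}=\{\tau>b,\ j\in J_b\},\qquad
W_b=\{\tau\ge b,\ |\theta_b|<\tfrac12\}\setminus\{\tau>b,\ |\theta_{b+1}|\le\tfrac12\}.
$$

They are bounded and open in $\mathbb C$. For $W_b$, note that the removed set is compact, because each $\psi_J$ pulls compact subsets of the open unit disc back to compact subsets of $U_J$. The $W_b$ are pairwise disjoint, since a point of $W_{b'}$ with $b'>b$ has $\tau>b$ and $|\theta_{b+1}|<1/2$.

Choose smooth functions $\alpha_{b,j},\omega_b:\mathbb C\to[0,1]$ that are positive exactly on $O_{b,j}$ and on $W_b$, respectively. Their supports are compact. After scaling them down, we may therefore assume that $|\theta|^2+\alpha_{b,j}(\theta)$ and $|\theta|^2+\omega_b(\theta)$ are convex. Define $u_C(\theta)\in\mathbb R^{k+1}$ by

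$$
u_{C,0}(\theta)=\max_{(b,j)\in C}\alpha_{b,j}(\theta),\qquad
u_{C,j}(\theta)=\max_{b:\,(b,j)\in C}\omega_b(\theta)\quad(j\in[k]),
$$

with empty maxima equal to zero. For admissible $C$ and $C'$,

$$u_C(\theta)=u_{C'}(\theta)\quad\Longrightarrow\quad G_C(\theta)=G_{C'}(\theta). \tag{9}$$

Indeed, the first case of (8) occurs exactly when $u_{C,0}(\theta)>0$. The value in the second case does not depend on $C$. In the third case $\theta\in W_\tau$, so $Z_\tau=\{j\in[k]:u_{C,j}(\theta)=0\}$.

*Step 4: the variational inequality.* Write $x=(\theta,y)\in\mathbb R^2\times\mathbb R^{k+1}$, and let $\mathbf 1$ be the vector of ones. Set

$$
\begin{aligned}
\mathcal X_0&=\{x:\ |\theta|\le1,\ \ |\theta|^2\le y_j\le3\ \text{ for }j=0,\dots,k\},\\
\mathcal X_{(b,j)}&=\{x\in\mathcal X_0:\ y_0\ge|\theta|^2+\alpha_{b,j}(\theta),\ \ y_j\ge|\theta|^2+\omega_b(\theta)\}.
\end{aligned}
$$

These sets are compact and convex, and $(0,\frac52\mathbf 1)$ is interior to all of them. With $y_C(\theta)=|\theta|^2\mathbf 1+u_C(\theta)$, the feasible set for the observations $C$ is

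$$\{(\theta,y):\ \theta\in\mathbb D,\ y_C(\theta)\le y\le3\cdot\mathbf 1\}.$$

Let $\Gamma$ be the union of the graphs of $y_C$ over $\mathbb D$, for all admissible $C$. By (9), the formula $\Phi(\theta,y_C(\theta))=G_C(\theta)$ defines a function on $\Gamma$. It is continuous, being so on each of finitely many compact graphs. Extend it continuously to $\mathbb R^{k+3}$, and put

$$F(x)=\big(\Phi(x),\ \operatorname{dist}(x,\Gamma)\,\mathbf 1\big).$$

The labelled points are $x_\theta=(\theta,|\theta|^2\mathbf 1)$ for $\theta\in\Theta$. They lie on the graph of $y_\emptyset$, so $F(x_\theta)=0$. On $\Theta$ all the $\omega_b$ vanish, and $\alpha_{b,j}>0$ exactly when $j\in J_b$. This proves (b). It also shows that the points listed in (c) are feasible zeros of $F$, hence solutions.

Conversely, let $(\theta,y)$ be a solution for an admissible $C$. If it were not in $\Gamma$, testing (1) at $(\theta,y_C(\theta))$ would force $y=y_C(\theta)$, a contradiction. So $y=y_{C'}(\theta)$ for some admissible $C'$, and $F(\theta,y)=(G_{C'}(\theta),0)$. Testing at $(\theta',y_C(\theta'))$ gives

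$$G_{C'}(\theta)^\top(\theta'-\theta)\ge0\qquad\forall\theta'\in\mathbb D.$$

If $|\theta|=1$, this fails at $\theta'=0$. Thus $|\theta|<1$ and $G_{C'}(\theta)=0$. It follows that $\theta\in\Theta$ and $u_{C'}(\theta)=0$, so the solution is $x_\theta$. Its feasibility and (b) give $J_b\subseteq Z_b$ for all $b$. This proves (c). ∎

### Proof of Theorem 3

Use Proposition 2 with $k=n-3$. In parts (i) and (ii), give each pair $(b,j)$ probability $a/N$, and give the remaining mass to the neutral scenario. For fixed $a$ and $T$, as $N\to\infty$, the indicators of the events $(b,j)\in C$ converge jointly to independent Bernoulli variables with mean $p=1-e^{-a}$. The probabilities in (i) and (ii) refer to this limit.

*Part (i).* Take $h=1$. For admissible $C$, the scenario $(b,j)$ excludes all solutions exactly when $Z_b=\{j\}$. Therefore

$$NV(\mathcal S)=aY,\qquad Y=\#\{b:\ |Z_b|=1\}. \tag{10}$$

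Fix $0<\lambda<L$ and let $T=\lceil\lambda p^{-k}\rceil$. The set $C$ is admissible with probability $(1-p^k)^T$, which tends to $e^{-\lambda}>\beta$ as $a\to0$.

Given admissibility, $Y$ is binomial with $T$ trials and success probability $kp^{k-1}(1-p)/(1-p^k)$. Its mean is asymptotic to $k\lambda/a$ as $a\to0$. By Chebyshev's inequality, $aY\to k\lambda$ in conditional probability.

For any $K<k\lambda$ we can thus fix $a$ so that $\mathbb P^N[NV(\mathcal S)>K]>\beta$ for all large $N$. This forces $N\varepsilon_N>K$. Letting $K\to kL$ proves the first claim.

For QVIs, take $k=n$ and $h=1$, and use the following instance in place of Proposition 2. Choose distinct points $x_b$, $b\in[T]$, and $x_\sigma$, $\sigma\in[n]^T$. Let $F(x_\sigma)=0$, and let $F=\mathbf 1$ elsewhere. Let all the sets $\mathcal X_\delta(x)$ equal $\mathbb R^n$, except that

$$\mathcal X_{(b,j)}(x_b)=\{y:\ y_j\ge(x_b)_j\},\qquad\mathcal X_{(b,\sigma_b)}(x_\sigma)=\emptyset.$$

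The solutions are the $x_b$ with $Z_b=\emptyset$ and the $x_\sigma$ with $\sigma_b\in Z_b$ for all $b$. A solution always exists, and (10) holds for admissible $C$. The same calculation gives the lower bound $nL$.

*Part (ii).* The claim is trivial if $L\le\ln n$. Otherwise take

$$h=\lceil k/2\rceil,\qquad a=\ln2,\qquad T=\lceil L/\ln n\rceil-1\ge1.$$

The event that $|Z_b|=h$ for all $b$ has probability

$$\left[\binom kh2^{-k}\right]^T\ge(k+1)^{-T}\ge n^{-T}>\beta.$$

On this event, Proposition 2 gives exactly one solution, and its risk is $Th\ln2/N\ge Tk/(3N)$. Hence $N\varepsilon_N\ge Tk/3$ for all large $N$. Since $T\ge L/\ln n-1$, the claim follows.

*Part (iii).* Take $h=k-1\ge1$, and let $\mathbb P$ be uniform on the $kT$ pairs. With probability at least $1-N^2/(2T)$, no two samples fall in the same block, so $C$ is admissible. Every solution then violates at least $(k-1)T$ pairs and has risk at least $(k-1)/k\ge1/2$. Choose $T\ge N^2/(2\eta)$. ∎
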